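# Exact Supports for Hierarchies with Latent Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A transitively-closed DAG on $n$ nodes is identified by a unique minimal set of adjacency entries, and box embeddings can be trained on this set alone. Yet the set can have $\Theta(n^2)$ entries even for a tree. We ask whether latent nodes, which are embedded during training and then discarded, can shrink it without changing which embeddings of the original nodes have zero training error.

We show that they can. For $D$-dimensional boxes with $D$ fixed, every representable hierarchy has such a support with $O(n\log^{2D}n)$ entries, and $n^{1+o(1)}$ entries suffice whenever $D=o(\log n)$. All negative entries are replaced by one construction that knows only $n$, $D$ and the number of edges. The saving requires knowing the dimension exactly: a support that works in two different dimensions, both above the smallest feasible one, cannot save a single negative entry. We also find the optimal size for every tree when $D=1$, and characterize it more generally by nondeterministic circuit size.

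## 1 Introduction

Take a root with four leaves. To single out this hierarchy among transitively-closed digraphs, we must list its four edges and all twelve non-edges between leaves (Figure 1). With $n$ leaves we need $n(n-1)$ non-edges. Rozonoyer et al. [2024] show how to compute the minimal set of entries for any hierarchy and train box embeddings on it. The quadratic behavior is visible in their data: on one family of Price graphs, pruning removes only 6.58% of the negative entries.

| | Root | A | B | C | D |
|---|---|---|---|---|---|
| **Root** | | + | + | + | + |
| **A** | | | − | − | − |
| **B** | | − | | − | − |
| **C** | | − | − | | − |
| **D** | | − | − | − | |

*Figure 1: The minimal support of a star. No entry between two leaves can be omitted.*

Their minimality theorem concerns entries between the given nodes. A training set could also mention new, latent nodes. We would not want these to impose a layout, since a hierarchy is often learned jointly with other objectives that should remain free to choose among its correct embeddings. This leads to our question: **how small can a support with latent nodes be, if it must admit exactly the same embeddings as the full adjacency matrix?**

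We first define exact supports (Section 3.1) and show that, in a fixed dimension, containment and non-containment constraints can carry out arbitrary computations on the order of the box endpoints (Sections 3.2 and 3.3). We use this to count containments, which gives near-linear exact supports (Section 4). We then prove that no negative entry can be saved unless the dimension is fixed (Section 5.1), give lower bounds for a fixed dimension (Section 5.2), and relate the optimal size to circuit complexity (Section 5.3). Earlier work and the ideas we borrow are discussed in Appendix A.

## 2 Background

We write $[\![d]\!]=\{1,\dots,d\}$. Logarithms are base 2, and implied constants are absolute unless $D$ is said to be fixed.

### 2.1 Hierarchies and Their Minimal Support

A *hierarchy* is a transitively-closed DAG $G=(V,E)$ with $n\ge2$ nodes. Its transitive reduction has edge set $E^{\rm tr}$. We write $x\preceq y$ if $x=y$ or $(y\to x)\in E$. A *tree* is the transitive closure of a rooted tree with edges directed away from the root.

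Call $(x,y)$ *critical* if $x\not\preceq y$, every $u\prec x$ satisfies $u\preceq y$, and every $v\succ y$ satisfies $x\preceq v$. The minimal support $H^*$ of Rozonoyer et al. has one positive entry for each edge of $E^{\rm tr}$ and one negative entry for each critical pair.

### 2.2 Box Embeddings as Points

A box embedding [Vilnis et al., 2018] assigns to each node a box $\prod_{j=1}^D[l_j,r_j]$ with $l_j<r_j$. An edge $y\to x$ has zero energy exactly when the box of $y$ contains the box of $x$. We use this threshold throughout.

Set $d=2D$ and identify a box with the point $(-l_1,r_1,\dots,-l_D,r_D)\in\mathbb R^d$. Containment becomes the coordinatewise order $\le$. A point $z$ comes from a box exactly when $z^{2j-1}+z^{2j}>0$ for all $j$, in which case we call it *proper*. When the embedding $\theta$ is understood, $x^c$ is coordinate $c$ of $\theta(x)$. We say $\theta$ *represents* $G$ if $\theta(x)\le\theta(y)\iff x\preceq y$.

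## 3 Supports with Latent Nodes

### 3.1 Preliminary Definitions

A *support* is a signed digraph $H$ on $V\cup W$, where $W$ is a finite set of *latent nodes*. We write its positive entries as $[u\le v]$ and its negative entries as $[u\not\le v]$. An embedding of $V\cup W$ *fits* $H$ if it makes all entries true. We write $u\le_H v$ if a chain of positive entries, possibly empty, leads from $u$ up to $v$.

**Definition 1.** Consider $D$-dimensional box embeddings. A support $H$ is

- **sound** for $G$ if every embedding that fits $H$ restricts to a representation of $G$;
- **complete** for $G$ if every representation of $G$ extends to an embedding that fits $H$;
- **exact** if it is both.

If $G$ is representable in dimension $D$, let $\sigma_D(G)$ be the least number of entries in an exact support.

The support $H^*$ is exact in every dimension. Soundness alone is easy to achieve with few entries.

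**Example 1.** For a star with leaves $x_1,\dots,x_n$, take its edges and the entries $[x_i\le w_i]$, $[w_i\le w_{i+1}]$, $[x_{i+1}\not\le w_i]$. Add a second such chain for the reverse order. These $O(n)$ entries are sound. They are not complete, because they forbid $x_3$ from lying in the bounding box of $x_1$ and $x_2$.

**Remark 1.** A common translation makes any finite set of points proper. Hence a sound or complete support keeps that property when arbitrary points of $\mathbb R^d$ are allowed, which we use in lower bounds. Padding with constant coordinates shows that soundness is inherited by fewer coordinates.

### 3.2 Comparison Programs

We design supports in an intermediate language.

**Definition 2.** A **program** has inputs $x^c$ for $x\in V$ and $c\in[\![d]\!]$, Boolean variables, and real variables. Each real variable has a *tag* in $[\![d]\!]$. The constraints have two forms:

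1. $\alpha<x^c$ or $\alpha\ge x^c$, where $\alpha$ has tag $c$;
2. $\ell\vee(\alpha>\beta)$, where $\ell$ is a Boolean literal and $\alpha,\beta$ have the same tag.

The program *accepts* $\theta\in(\mathbb R^d)^V$ if some assignment satisfies all constraints. Its *size* is the number of variables and constraints.

With fresh variables $\alpha_1,\alpha_2,\alpha_3$, the constraints
$$\ell_1\vee(\alpha_1>\alpha_2),\qquad \ell_2\vee(\alpha_2>\alpha_3),\qquad \ell_3\vee(\alpha_3>\alpha_1)$$
are satisfiable exactly when $\ell_1\vee\ell_2\vee\ell_3$ holds. A program can therefore evaluate a Boolean circuit at constant cost per gate. It can also impose a strict comparison, either outright or conditionally on a computed bit.

### 3.3 From Programs to Supports

A negative entry says that an inequality holds in *some* coordinate. The next proposition rests on controlling which one.

**Proposition 1.** *Suppose a program of size $s$ accepts a set $\mathcal S$ that is invariant under permuting the $d$ coordinates. There is a support with $O(s+n+d^2)$ entries such that a $D$-dimensional box embedding of $V$ extends to fit it if and only if it lies in $\mathcal S$.*

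*Proof.* Let $\bar c=2$ if $c=1$, and $\bar c=1$ otherwise. The support has four parts.

*Frame.* Take nodes $\top$ and $e_c,f_c$ for $c\in[\![d]\!]$, with entries
$$[x\le\top]\ \ (x\in V),\qquad [\top\le f_c],\qquad [e_c\le f_j]\ \ (j\ne c),\qquad [e_c\not\le f_c].$$

*Masks.* For each $c$ take a node $m_c$ with *free set* $\{c\}$ and a node $m'_c$ with free set $\{c,\bar c\}$. For each such mask $m$ and each $j$ outside its free set, take a node $p=p_{m,j}$ with entries $[p\le m]$, $[p\le e_j]$, $[p\not\le f_j]$.

*Variables.* For each Boolean variable $b$ and each $c\in\{1,2\}$, create real variables $b_c^+,b_c^-$ of tag $c$, called *flags*. Let $\langle b\rangle_c$ be the comparison $b_c^+>b_c^-$, and let $\langle\neg b\rangle_c$ be $b_c^->b_c^+$. Every real variable $\alpha$ of tag $c$, flags included, becomes a node with the entry $[m_c\le\alpha]$. The constraint $\alpha<x^c$ becomes $[x\not\le\alpha]$, and $\alpha\ge x^c$ becomes $[x\le\alpha]$.

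*Disjunctions.* For $\alpha,\beta$ of tag $c$ and flags $\gamma,\delta$ of tag $\bar c$, the gadget $\mathrm{Or}(\alpha>\beta,\ \gamma>\delta)$ has fresh nodes $g,g',u,v$ and entries
$$[g\le\top],\ [g\not\le\beta],\qquad [g'\le\top],\ [g'\not\le\delta],$$
$$[g\le v],\ [g'\le v],\ [m'_c\le v],\qquad [u\le\top],\ [u\le\alpha],\ [u\le\gamma],\qquad [u\not\le v].$$
A constraint $\ell\vee(\alpha>\beta)$ of tag $c$ becomes $\mathrm{Or}(\alpha>\beta,\langle\ell\rangle_{\bar c})$. For every $b$ we also add $\mathrm{Or}(\langle b\rangle_1,\langle\neg b\rangle_2)$ and $\mathrm{Or}(\langle\neg b\rangle_1,\langle b\rangle_2)$. The number of entries is as claimed.

*Only if.* Fix an embedding that fits. Each set $S_c=\{i:e_c^i>f_c^i\}$ is nonempty. These sets are disjoint, because $i\in S_c\cap S_j$ with $c\ne j$ would give $e_c^i>f_c^i\ge e_j^i>f_j^i\ge e_c^i$. There are only $d$ coordinates, so each $S_c$ is a singleton. By invariance of $\mathcal S$, we may rename coordinates so that $S_c=\{c\}$.

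Since $p_{m,j}\le e_j$, the node $p_{m,j}$ can exceed $f_j$ only in coordinate $j$. Thus $m^j\ge p_{m,j}^j>f_j^j\ge\top^j$ for each $j$ outside the free set of $m$. This gives:

> (∗) If $a\le\top$, $m\le a'$ and $a\not\le a'$, then $a$ exceeds $a'$ in a coordinate of the free set of $m$.

Give each real variable $\alpha$ of tag $c$ the value $\alpha^c$. Constraints of the first form then hold, the strict ones by (∗). In a gadget, (∗) gives $g^c>\beta^c$ and $g'^{\bar c}>\delta^{\bar c}$, and shows that $u$ exceeds $v$ in coordinate $c$ or $\bar c$. In the first case
$$\alpha^c\ge u^c>v^c\ge g^c>\beta^c.$$
In the second case $\gamma^{\bar c}>\delta^{\bar c}$ in the same way. So each gadget enforces its disjunction.

Declare $b$ true when $\langle b\rangle_1$ holds. Then $\langle\ell\rangle_1$ implies $\ell$ for both literals of $b$. The two gadgets added for $b$ show that $\langle\ell\rangle_2$ implies $\langle\ell\rangle_1$. Hence constraints of the second form hold too.

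*If.* Take an accepted box embedding and a satisfying assignment. After a positive scaling, which we undo at the end, all inputs and real variables lie in $(-1,1)$. Give each pair of flags the values $2.2$ and $2.8$, ordered according to the truth value. Place the frame as follows:

- $\top$ is $4$ everywhere;
- $e_c$ is $5$ in coordinate $c$ and $4$ elsewhere;
- $f_c$ is $4$ in coordinate $c$ and $5$ elsewhere.

For $m\in\{m_c,m'_c\}$, let $p_{m,j}$ be $-1$ in coordinate $c$, $5$ in coordinate $j$, and $2$ elsewhere. Place the remaining nodes by the table below, where a variable's name also denotes its value.

| Node | Coordinate $c$ | Coordinate $\bar c$ | Others |
|---|---|---|---|
| $m_c$ | $-1$ | $5$ | $5$ |
| $m'_c$ | $-1$ | $2$ | $5$ |
| $\alpha$ of tag $c$ | $\alpha$ | $5$ | $5$ |
| $g$ | $\beta+\varepsilon$ | $2$ | $2$ |
| $g'$ | $-1$ | $\delta+\varepsilon$ | $2$ |
| $v$ | $\beta+\varepsilon$ | $\delta+\varepsilon$ | $5$ |
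| $u$ | $\alpha$ | $\gamma$ | $2$ |

For small $\varepsilon>0$, each entry $[u\not\le v]$ holds because $\alpha>\beta$ or $\gamma>\delta$. All other entries can be read off directly. Every latent point has at most one coordinate below $2$, and that coordinate is at least $-1$. All latent points are therefore proper. $\square$

## 4 Replacing Negative Entries by Counting

An embedding that fits $E^{\rm tr}$ has all $|E|$ required containments. It represents $G$ exactly when it has no further ones. So it suffices to bound the *number* of containments.

### 4.1 Counting Containments

A *record* consists of a type (*inner*, *outer* or *blank*), stored in Boolean variables, and one real variable of each tag. For a list $R$ of records, let $N_k(R)$ be the number of pairs $(a,b)$ with $a$ inner, $b$ outer, and $a^c\le b^c$ for all $c\le k$. Let $M_k(R)$ be the number of those pairs in which $a$ precedes $b$ in $R$. Call $R$ *generic* if no inner record agrees with an outer record in any coordinate.

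A program cannot assert that two real variables are equal, so we move values with one-sided error. A *copy* of a record has the same type. Its values are strictly smaller if it is inner, strictly larger if it is outer, and arbitrary if it is blank. Passing to copies can only increase $N_k$.

A *switch* takes two records and outputs copies of them, exchanged or not according to a Boolean variable. It has size $O(d)$. For every $m\ge2$, some fixed network of $O(m\log m)$ switches realizes all permutations of $m$ items [Waksman, 1968; Beauquier and Darrot, 2002].

Let SORT$(R,k)$ pass $R$ through this network and require the $k$-th values of the output list $R'$ to be strictly increasing. Every satisfying assignment has
$$N_k(R)\le N_k(R')=M_{k-1}(R').\tag{1}$$

If $R$ is generic, some satisfying assignment gives equality in (1) with $R'$ generic. To find it, choose copies so close to the originals that no comparison between an inner and an outer record changes, and so that the $k$-th values are distinct. Set the switches to sort these copies. Then interpolate strictly along each record's route.

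---
**Algorithm 1** COUNT$(R,k)$

**Require:** a list $R$ of $2^h$ records and $0\le k\le d$

1. **if** $h=0$ **return** $0$
2. **if** $k=0$ **return** $M_0(R)$, computed from the types
3. split $R$ into its first half $R_1$ and second half $R_2$
4. $R_\times\leftarrow R$ with the outer records of $R_1$ and the inner records of $R_2$ made blank
5. **return** COUNT$(R_1,k)$ + COUNT$(R_2,k)$ + COUNT(SORT$(R_\times,k),\,k-1)$
---

The recursion depends only on $h$ and $k$. It therefore unrolls into a program whose output is a binary number held in Boolean variables.

**Proposition 2.** *In every satisfying assignment,* COUNT$(R,k)\ge M_k(R)$. *Every generic $R$ extends to a satisfying assignment with equality. The size of the program is $O\big(d\,2^h\binom{h+k+2}{k+1}\big)$.*

*Proof.* We have $M_k(R)=M_k(R_1)+M_k(R_2)+N_k(R_\times)$. The three recursive calls share only the variables of $R$, and $R_1,R_2,R_\times$ are generic if $R$ is. The first two claims follow by induction from (1) and its equality case.

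For line 2, recursively compute $M_0$ and the numbers of inner and outer records in each half. Combining the halves takes $O(h^2)$ gates, so the total is $O(2^h)$. No output exceeds the number of pairs of records, so the additions in line 5 take $O(h)$ gates.

Write the size as $\kappa d\,2^hT_k(h)$ for a large absolute constant $\kappa$. Then $T_0(h),T_k(0)\le1$ and
$$T_k(h)\le T_k(h-1)+T_{k-1}(h)+h.$$
The quantity $U_k(h)=T_k(h)+h+1$ satisfies $U_k(h)\le U_k(h-1)+U_{k-1}(h)$, with $U_0(h)\le h+2$ and $U_k(0)\le2$. Pascal's rule gives $U_k(h)\le\binom{h+k+2}{k+1}$. $\square$

### 4.2 Near-Linear Exact Supports

The set $E^{\rm tr}$ may itself be quadratic. Let $\rho(G)$ be the least size of a support $P$ with only positive entries such that $\le_P$ agrees with $\preceq$ on $V$.

Every representation extends to fit such a smallest $P$. Indeed, by minimality each latent node has a node of $V$ below it, and we assign it the bounding box of all such nodes. This observation and the next bound are essentially due to Berman et al. [2010]. We include the count in the form we need.

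**Proposition 3.** *If $G$ is representable in dimension $D$ and $n\le2^h$, then $\rho(G)\le2^{h+1}\binom{h+d}{d}$.*

*Proof.* Sort each coordinate of a representation, breaking ties by one fixed linear extension of $\preceq$. This gives linear orders $L_1,\dots,L_d$ whose intersection is $\preceq$.

Let $X,Y\subseteq V$ with $|X\cup Y|\le2^h$. We claim that the pairs $(x,y)\in X\times Y$ with $x$ strictly before $y$ in $L_1,\dots,L_k$ form a union of products $X'\times Y'$ with
$$\sum(|X'|+|Y'|)\le2^{h+1}\tbinom{h+k}{k}.$$
This is clear if $k=0$ or $h=0$. Otherwise split $X\cup Y$ into halves $Z_1,Z_2$ along $L_k$. Recurse within each half with parameters $(h-1,k)$, and on $(X\cap Z_1,Y\cap Z_2)$ with $(h,k-1)$. Pascal's rule proves the claim.

Now take $X=Y=V$ and $k=d$. For each product, add a latent node above $X'$ and below $Y'$. $\square$

**Theorem 1.** *Let $\Lambda=Dn\binom{\lceil\log n\rceil+2D+2}{2D}$.*

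1. *For all $n,D,t$ there is a support $K_{n,D,t}$ with $O(\Lambda)$ entries such that a $D$-dimensional box embedding of $V$ extends to fit it if and only if $\theta(x)\le\theta(y)$ for at most $t$ ordered pairs $x\ne y$.*
2. *For every hierarchy $G$, the support $E^{\rm tr}\cup K_{n,D,|E|}$ is exact in dimension $D$.*
3. *If $G$ is representable in dimension $D$, then $\sigma_D(G)=O(\Lambda)$.*

*In particular, $\sigma_D(G)=O(n\log^{2D}n)$ for fixed $D$, and $\sigma_D(G)\le n^{1+o(1)}$ for $D=o(\log n)$.*

*Proof.* For each $x\in V$ create an inner record $a_x$ and an outer record $b_x$, with constraints $a_x^c<x^c\le b_x^c$. Pad with blanks to a list $R$ of length $2^h$, where $h=\lceil\log n\rceil+1$. Require
$$\text{COUNT}(\text{SORT}(R,d),\,d-1)\le n+t.$$

Suppose $\theta$ has $t'$ containments between distinct nodes. Since $\theta(x)\le\theta(y)$ implies $a_x\le b_y$, we have $N_d(R)\ge n+t'$. By (1) and Proposition 2, acceptance implies $t'\le t$.

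Conversely, take $a_x^c=x^c-\varepsilon$ and $b_x^c=x^c+\varepsilon$. For small $\varepsilon$ the list is generic and $N_d(R)=n+t'$. The equality cases show that $\theta$ is accepted if $t'\le t$.

The accepted set is invariant under permuting coordinates, and both the program size and $d^2$ are $O(\Lambda)$. Proposition 1 gives part 1.

Part 2 follows from the observation at the start of Section 4. For part 3, replace $E^{\rm tr}$ by a positive support of size $\rho(G)$ on separate latent nodes and apply Proposition 3. The final estimates follow from $\binom{h+d+1}{d}\le\big(e(h+d+1)/d\big)^d$. $\square$

### 4.3 Trees and Intervals

For trees in dimension one, we can determine the optimum for each instance. Write $c_v$ for the number of children of $v$.

**Proposition 4.** *Every tree $G$ has $\sigma_1(G)=\Theta\big(n+\sum_v\log(c_v!)\big)$.*

Thus a star needs $\Theta(n\log n)$ entries, and a tree of bounded degree needs $\Theta(n)$. The proof is in Appendix B.2.

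## 5 Optimality

### 5.1 Supports That Work in Two Dimensions

The frame in Proposition 1 uses up every coordinate, and it fails as soon as one more is available. We now show that every support that saves a negative entry must fail in this way.

**Theorem 2.** *Let $D\ge2$ and let $G$ be representable in dimension $D-1$. If $H$ is complete in dimension $D$ and sound in some dimension $D'>D$, then $H$ has at least as many negative entries as $H^*$, regardless of its number of latent nodes.*

*Proof.* Say that $[u\not\le v]$ *guards* a critical pair $(x,y)$ if $u\le_Hx$ and $y\le_Hv$. We show that every critical pair is guarded and that no entry guards two.

*A representation that barely separates $(x,y)$.* Take a representation $\varphi$ in $d-2$ coordinates. Form $\varphi'$ by replacing $\varphi(x)$ with the coordinatewise minimum of $\varphi(x)$ and $\varphi(y)$. The map $\varphi'$ preserves order, because $u\prec x$ implies $u\preceq y$. It also keeps $\varphi'(u)\not\le\varphi'(v)$ whenever $u\not\preceq v$ and $u\ne x$.

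Append the indicator of $\{v:x\preceq v\text{ or }y\preceq v\}$ as a coordinate. By criticality, this makes $x$ exceed every $v\ne y$ with $x\not\preceq v$. Finally, append the indicator of an upward-closed set $U$ with $x\in U$ and $y\notin U$.

The resulting $\theta_U$ represents $G$ in $d$ coordinates, and $x$ exceeds $y$ only in the last one. By completeness, extend $\theta_U$ to fit $H$.

*Every critical pair is guarded.* Suppose $(x,y)$ is not. Let $z$ be the last coordinate of this extension and let $M>\max|z|$. Replace $z$ by the two coordinates
$$z'(w)=\begin{cases}-M&\text{if }w\le_Hx,\\ z(w)&\text{otherwise,}\end{cases}\qquad z''(w)=\begin{cases}M&\text{if }y\le_Hw,\\ z(w)&\text{otherwise.}\end{cases}$$
Both respect all positive entries.

Consider a negative entry $[u\not\le v]$ with $z(u)>z(v)$. It does not guard $(x,y)$. So either $u\not\le_Hx$, giving $z'(u)>z'(v)$, or $y\not\le_Hv$, giving $z''(u)>z''(v)$. The new embedding therefore fits $H$ in $d+1$ coordinates. But it has $x\le y$ in every coordinate, contradicting soundness.

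*No entry guards two.* Suppose $[u\not\le v]$ guards both $(x,y)$ and $(x',y')$. In the extension of $\theta_U$, take a coordinate where $u$ exceeds $v$. There $x$ exceeds $y$, so it is the last coordinate. There $x'$ also exceeds $y'$, so $x'\in U$ and $y'\notin U$.

Taking $U=\{w:x\preceq w\}$ gives $x\preceq x'$. Taking $U=\{w:w\not\preceq y\}$ gives $y'\preceq y$. If either relation were strict, criticality of $(x',y')$ would give $x\preceq y$. Hence the two pairs coincide. $\square$

For a star with $n$ leaves, near-linear supports thus exist for $D=2$ and for $D=3$, while a single support for both needs $n(n-1)$ negative entries.

### 5.2 Lower Bounds in a Fixed Dimension

Even in a fixed dimension, a superlinear number of entries and a linear number of latent nodes can be necessary.

**Theorem 3.** *Let $H$ be exact in dimension $D$ for the star with $n\ge2$ leaves.*

1. *$H$ has $\Omega\big(n(\log n+\min\{D,n\})/\log(2D)\big)$ negative entries.*
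2. *If $H$ has $w<n/2$ latent nodes, it has at least $(n-2w)(n-2w-1)$ negative entries.*

The idea of part 1 is that each negative entry selects one of $2D$ coordinates, and incompatible layouts need different selections. Both parts are proved in Appendix B.1.

### 5.3 A Characterization by Circuit Size

Let $\nu_D(G)$ be the least size of a nondeterministic Boolean circuit that reads $d$ integers of $\lceil\log n\rceil$ bits for each node and accepts exactly when they represent $G$. Gates have fan-in two, and the size includes the input bits.

**Theorem 4.** *If $D\ge2$ and $G$ is representable in dimension $D-1$, then*
$$\Omega\!\left(\frac{\rho(G)+\nu_D(G)}{D\log n}\right)\ \le\ \sigma_D(G)\ \le\ O\big(\rho(G)+\nu_D(G)\log n\big).$$

Up to these factors, the optimal size is the cost of generating the positive edges plus the cost of verifying an embedding. The proof is in Appendix C.

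## 6 Limitations

Our results concern hard containment and zero training error. We report no experiments, and we do not claim that gradient descent finds embeddings that fit our supports. The constants are large, and Theorem 1 gives no saving when $D$ is much larger than $\log n$. This includes the setting $D=64$ of Rozonoyer et al.

For fixed $D\ge2$, the worst case lies between $n\log n$ and $n\log^{2D}n$, and we do not determine the power of the logarithm. Building the support in part 3 of Theorem 1 requires one representation of $G$, whereas part 2 requires only $G$.

## 7 Conclusion

With latent nodes, every hierarchy representable by boxes of a fixed dimension has a near-linear support that admits exactly the same embeddings as its full adjacency matrix. The saving in negative entries comes from the limited number of coordinates, which is an inductive bias separate from transitivity. Once a support must tolerate one further dimension, the critical pairs again give the minimum number of negative entries.

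## A Related Work

### A.1 Identifying a Partial Order

The closest work is Rozonoyer et al. [2024]. Certificates for partial orders also appear in the literature on poset sorting [Faigle and Turán, 1988], and Heitzig [2002] uses our critical pairs under the name *anti-covering relation*. Ansari et al. [2026] characterize the teaching number of a poset and show that the antichain is the worst case, with $n(n-1)$ labels. All of these works keep the node set fixed.

### A.2 Auxiliary Nodes and Variables

Berman et al. [2010] use Steiner nodes to preserve the reachability relation of a $d$-dimensional poset with $O(n\log^dn)$ edges. The quantity $\rho(G)$ is a form of rectifier network size [Jukna and Sergeev, 2013]. These constructions compress positive entries. Applying them to non-edges, as in Example 1 (which mirrors the sequential encoding of Sinz [2005]), gives supports that are sound in every dimension. Under the hypothesis of Theorem 2, such supports cannot be complete if they save a negative entry.

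An exact support is a primitive positive definition of the set of representations. The length of such definitions over finite domains is studied by Bulín and Kompatscher [2023]. Exact supports are also analogous to extended formulations of polytopes [Yannakakis, 1991], and our use of switching networks was suggested by the formulation of the permutahedron by Goemans [2015].

### A.3 Sources of the Techniques

The frame is the standard example of Dushnik and Miller [1941]. That bounded order dimension can encode hard combinatorial choices goes back to Yannakakis [1982]. Proposition 1 additionally preserves every accepted embedding of the original nodes.

Algorithm 1 is multidimensional divide-and-conquer [Bentley, 1980; Monier, 1980], arranged to use a fixed network and one-sided copies. Certifying non-membership by an exact count is familiar from Immerman [1988]. Lemma 1 is a fooling-set argument [Kushilevitz and Nisan, 1997].

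## B Proofs of Optimality

### B.1 Mixing coordinates

A *mixture* of two embeddings takes each coordinate function from one or the other.

**Lemma 1.** *Let $\mathcal F$ be a set of representations of $G$ in $d$ coordinates, any two of which have a mixture that does not represent $G$. Then an exact support in dimension $D$ has at least $\log|\mathcal F|/\log d$ negative entries.*

*Proof.* Extend each member of $\mathcal F$ to fit the support. For each of the $q$ negative entries, note one coordinate that witnesses it. If two members have the same list of witnesses, every mixture of their extensions fits the support, contradicting soundness. Hence $|\mathcal F|\le d^q$. $\square$

**Lemma 2.** *An exact support for a tree in dimension $D$ has at least $\sum_v\log(c_v!)/\log d$ negative entries.*

*Proof.* Order the children of every node. Let coordinate 1 be the postorder index, and let coordinate 2 be the postorder index with all these orders reversed. Make the other coordinates zero. This represents the tree.

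Two different choices disagree on some siblings $a,b$, say with $a$ first in $\theta$ and $b$ first in $\theta'$. Taking coordinate 1 from $\theta$ and coordinate 2 from $\theta'$ gives $a\le b$. Apply Lemma 1. $\square$

*Proof of Theorem 3, part 1.* Lemma 2 gives the term $n\log n/\log d$, which suffices for $D=1$. For $D\ge2$, put $k=\min\{D-1,\lfloor n/2\rfloor\}$ and $J=\lfloor n/(2k)\rfloor$. Name $2kJ$ of the leaves $a_{j,r}$ and $b_{j,s}$, for $j\in[\![J]\!]$ and $r,s\in[\![k]\!]$. Their first two coordinates are
$$a_{j,r}\mapsto(3kj+r,\ -3kj-r),\qquad b_{j,s}\mapsto(3kj+k+s,\ -3kj+k-s).$$
Put the remaining leaves at $(3kj,-3kj)$ for distinct $j>J$. In these two coordinates, the only containments between distinct leaves are $a_{j,r}\le b_{j,s}$.

Given an array $X\in\{0,1\}^{J\times k\times k}$, define $2k$ further coordinates, indexed by $(r,i)\in[\![k]\!]\times\{0,1\}$. In coordinate $(r,i)$:

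- each $a_{j,r}$ has value $1$;
- $b_{j,s}$ has value $0$ if $X_{j,r,s}=i$, and $1$ otherwise;
- all other leaves have value $0$.

Pad with zeros to $d$ coordinates, and put the root at a fixed point above everything. Then $a_{j,r}$ exceeds $b_{j,s}$ exactly in coordinate $(r,X_{j,r,s})$, so this embedding $\theta_X$ represents the star.

Suppose $X_{j,r,s}=i\ne X'_{j,r,s}$. Take coordinate $(r,i)$ from $\theta_{X'}$ and all others from $\theta_X$. This mixture has $a_{j,r}\le b_{j,s}$. Lemma 1 gives at least $Jk^2/\log d\ge nk/(4\log d)$ negative entries. $\square$

*Proof of Theorem 3, part 2.* Suppose there are $w+1$ disjoint ordered pairs of leaves $(x_i,y_i)$ such that $[x_i\not\le y_i]$ is not an entry. Place the leaves at $(j,-j,0,\dots,0)$ for $j\in[\![n]\!]$, with each $x_i$ immediately after $y_i$. Place the root strictly above them all, and extend to fit $H$.

The closed intervals $[y_i^1,x_i^1]$ are disjoint, so one of them contains the first coordinate of no latent node. For that $i$, lower $x_i^1$ to $y_i^1$. The only containment that changes is that $x_i\le y_i$ becomes true. The embedding still fits $H$, contradicting soundness.

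So a maximal family of disjoint missing pairs covers at most $2w$ leaves. Every ordered pair of the other leaves is a negative entry. $\square$

### B.2 Trees and intervals

*Proof of Proposition 4.* Every node of $V$ occurs in some entry of an exact support, since otherwise its box could be moved onto another node's box. Together with Lemma 2, this gives the lower bound.

For the upper bound, include $[y\le v]$ and $[v\not\le y]$ for each child $y$ of each node $v$. These determine both entries for every ancestor–descendant pair. We claim that an embedding fitting them represents $G$ exactly when the children of each node can be ordered $y_1,\dots,y_m$ so that, for all $i<m$,
$$y_i^1<\min_{x\preceq y_{i+1}}x^1\qquad\text{and}\qquad y_{i+1}^2<\min_{x\preceq y_i}x^2.\tag{2}$$

If (2) holds, then $x\preceq y_i$ and $x'\preceq y_j$ with $i<j$ satisfy $x^1<x'^1$ and $x^2>x'^2$. Hence all unrelated nodes are incomparable.

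Conversely, in a representation, order the children by increasing first coordinate, so that the second decreases. For $x\preceq y_{i+1}$ we have $x^2\le y_{i+1}^2<y_i^2$. Then $x\not\le y_i$ forces $x^1>y_i^1$. The other inequality is symmetric.

To check (2) by a program, give each node $x$ variables with $\mathrm{lo}_x^c<x^c\le\mathrm{hi}_x^c$ for $c=1,2$. Require $\mathrm{lo}_x^c<\mathrm{lo}_y^c$ for each child $y$ of $x$. At each node with at least two children, pass the children's variables through a permutation network in which copying decreases lo and increases hi. For consecutive outputs, require
$$\mathrm{hi}_i^1<\mathrm{lo}_{i+1}^1\qquad\text{and}\qquad \mathrm{hi}_{i+1}^2<\mathrm{lo}_i^2.$$

These constraints imply (2), and they can be met with small enough perturbations whenever (2) holds. The accepted set is invariant under exchanging the two coordinates, since we may reverse every order. The size is $O(n+\sum_v\log(c_v!))$, and Proposition 1 applies. $\square$

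## C Proof of the Circuit Characterization

*Proof of Theorem 4.* Write $\sigma,\rho,\nu$ for the three quantities, and let $H$ be a smallest exact support with no isolated latent nodes. Then $n/2\le\sigma\le n^2$ and $|W|\le2\sigma$.

*Step 1: $\rho\le\sigma$.* For $x,y\in V$, completeness shows that $x\le_Hy$ implies $x\preceq y$. Suppose instead that $x\preceq y$ but $x\not\le_Hy$. Take a representation whose last coordinate is constant, and extend it to fit $H$. Add a small $\varepsilon>0$ to the last coordinate of every $w$ with $x\le_Hw$.

Positive entries survive because this set is upward closed. Negative entries survive because they are witnessed by strict inequalities. But now $\theta(x)\not\le\theta(y)$, contradicting soundness. So $\le_H$ agrees with $\preceq$ on $V$.

*Step 2: $\nu=O(\sigma D\log n)$.* Let $M$ be the least power of two exceeding $|W|$. The circuit multiplies its inputs by $M$, guesses $d$ signed integers of $O(\log n)$ bits for each latent node, and checks every entry of $H$.

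By soundness it accepts only representations. Conversely, a scaled representation extends to fit $H$ with real values. In each coordinate, the latent values can be moved to integers in $[-M,2nM]$ without changing any comparison, because distinct input values differ by at least $M$. So the circuit accepts every representation. Steps 1 and 2 give the lower bound.

*Step 3: $\sigma=O(\rho+\nu\log n)$.* We have $\nu\ge dn\log n$. If $d>n$, then $\sigma\le n^2\le\nu$, so assume $d\le n$.

We build a program that guesses integers $r^c(x)$, runs the circuit to check that $r$ represents $G$, and checks that
$$r^c(x)>r^c(y)\ \Longrightarrow\ x^c>y^c\qquad\text{for all }x,y,c.\tag{3}$$

For each $c$, attach to $x$ the triple $(r^c(x),\mathrm{lo},\mathrm{hi})$ with $\mathrm{lo}<x^c\le\mathrm{hi}$. Pass the triples through a permutation network in which copying keeps the integer, decreases lo and increases hi. Require the output integers to satisfy $r_1\le\dots\le r_n$. Add real variables $P_i,Q_i$ with constraints
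$$P_i>\mathrm{hi}_i,\quad P_{i+1}>P_i,\quad Q_i<\mathrm{lo}_i,\quad Q_i<Q_{i+1},\quad (r_i=r_{i+1})\vee(Q_{i+1}>P_i).$$

Here $P_i$ exceeds all inputs routed to positions up to $i$, and $Q_{i+1}$ is below all later ones. The constraints therefore imply (3). When (3) holds, they can be met with small enough perturbations.

The program has size $O(\nu+dn\log^2n)=O(\nu\log n)$, and its accepted set is invariant under permuting coordinates. It accepts every representation, by taking $r$ to be the coordinatewise ranks with ties kept. By (3), every embedding it accepts satisfies $\theta(x)\not\le\theta(y)$ whenever $x\not\preceq y$.

Apply Proposition 1, noting that $d^2\le\nu$, and add a positive support of size $\rho$ on separate latent nodes. The result is exact. $\square$
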